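# Bounds on the Degree and the Weights of High Order Binary Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Mayoraz states that every Boolean function on the cells of an arrangement of $n$ hyperplanes in $\mathbb R^d$ is a polynomial of degree at most $d$ in the $n$ bits encoding the cells. Gurvits and Smolensky obtained the same degree for every set of binary data of VC-dimension $d$. These results do not control the coefficients. We prove that, on every such set, degree $d$ can be achieved with integer coefficients whose absolute values sum to at most $n^{d+o(1)}$, for fixed $d$. The exponent $d$ is optimal, even for hyperplanes and even if only the sign of the polynomial has to be correct. The best earlier bound known to us in this generality is quasi-polynomial in $n$.

## 1 Introduction

A high order perceptron evaluates a polynomial of its inputs and returns the sign of the result. On inputs $\boldsymbol x\in\{0,1\}^n$, the polynomial can be written as

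$$P(\boldsymbol x)=\sum_{K\subseteq\{1,\dots,n\}} w_K\prod_{k\in K}x_k. \tag{1}$$

Two parameters decide whether such a unit is usable. Its degree limits the number of terms. Its *weight* $\sum_K|w_K|$ governs the precision required of the computation and the speed of the perceptron learning rule. A small degree does not imply a small weight: already in degree one, exponential weights may be needed.

Mayoraz [9] showed that the origin of the data bounds the first parameter. If the $n$ bits are produced by a hidden layer of ordinary perceptrons with $d$ real inputs, an output unit of degree $\min\{d,n\}$ represents every labeling exactly. The same holds whenever the set of binary vectors has VC-dimension at most $d$, whatever produced it [3, 13].

We show that this hypothesis also bounds the second parameter, with no increase of the first. For fixed $d$, every labeling is an integer polynomial of degree at most $d$ and weight at most $n^{d+o(1)}$. Some labelings require weight $(n/d)^d$, so the exponent is determined.

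For a feedforward network, the hidden units may thus be of any kind and the input space of any dimension. As soon as the hidden activation vectors of the data have bounded VC-dimension, a single output unit of bounded degree and polynomial weight fits any labeling of these vectors.

## 2 Definitions and Notations

We write $[n]=\{1,\dots,n\}$ and $x_K=\prod_{k\in K}x_k$. The weight of the polynomial (1) is denoted $\|P\|$. A *domain* is a non-empty set $D\subseteq\{0,1\}^n$, and $P$ *represents* a function on $D$ if the two agree on $D$.

The coding of [9] is $b_k=2x_k-1\in\{-1,+1\}$. Since $x_K=2^{-|K|}\sum_{J\subseteq K}b_J$, passing to that coding increases neither the degree nor the weight. In degree $d$, integer coefficients become multiples of $2^{-d}$. The reverse passage multiplies the weight by at most $3^d$.

A *condition* $\gamma$ assigns values in $\{0,1\}$ to some of the variables, and $|\gamma|$ is the number of these variables. For $X\subseteq D$, let $X[\gamma]$ be the set of points of $X$ that satisfy $\gamma$. The *cells* of $A\subseteq[n]$ are the non-empty sets $D[\gamma]$ where $\gamma$ assigns exactly the variables in $A$. They form a partition $\mathcal C_A$ of $D$. Two cells of $A$ are *neighbors* if their conditions differ in exactly one variable.

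The set $A$ is *shattered* by $D$ if it has $2^{|A|}$ cells. Subsets of shattered sets are shattered. The *VC-dimension* $\mathrm{VC}(D)$ is the largest size of a shattered set. The only outside result used in Section 3 is the following theorem of Haussler, Littlestone and Warmuth [6].

> **Edge bound.** If $V\subseteq\{0,1\}^A$ has VC-dimension at most $d$, then at most $d|V|$ unordered pairs of points of $V$ differ in exactly one coordinate.

An arrangement $\mathcal H$ of half-spaces $H_k=\{\boldsymbol z\in\mathbb R^d\mid \boldsymbol a_k^\top\boldsymbol z\ge t_k\}$, $k\in[n]$, defines the domain $D_{\mathcal H}$ of the membership vectors of the points of $\mathbb R^d$. If $D_{\mathcal H}$ shatters $K$, then the vectors $\boldsymbol a_k$, $k\in K$, are linearly independent. Indeed, given $\boldsymbol c\neq 0$ in $\mathbb R^K$, choose $\boldsymbol z,\boldsymbol z'$ such that, for $k\in K$, we have $\boldsymbol z\in H_k$ iff $c_k>0$, and $\boldsymbol z'\in H_k$ iff $c_k\le0$. Then $\sum_k c_k\boldsymbol a_k^\top(\boldsymbol z-\boldsymbol z')>0$. Hence $\mathrm{VC}(D_{\mathcal H})\le\min\{d,n\}$, and the hyperplanes of a shattered set have a common point.

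Finally, for $r\ge1$ we put

$$L(r)=400\,\min_{s\ge2}\; s^{2s}\,r^{2/(s-1)}. \tag{2}$$

The choice $s=\sqrt{\ln r/\ln\ln r}$ shows that $L(r)\le\exp\big(O(\sqrt{\ln r\,\ln\ln r})\big)=r^{o(1)}$ as $r\to\infty$.

## 3 Main results

For the open chambers of an arrangement, the degree bound of [9], with integer coefficients, goes back to Varchenko and Gelfand [14]. Its extension to arbitrary domains is due to Gurvits [3] and Smolensky [13]. See Moran and Rashtchian [10] for the form with shattered sets, and [4] for larger alphabets.

Less is known about the weight. For arrangements in general position, a weight $O_d(n^d)$ can be derived by applying the inclusion-exclusion formula of Naiman and Wynn [11] to each cell. General domains do not reduce to this case: even embedding them in the wider family of ample classes can raise the dimension exponentially [1]. For general domains, the closest result we know is that of Goaoc, Matoušek, Paták, Safernová and Tancer [2, Theorem 1.1]. Applied to each point of a domain of VC-dimension $d$, it gives weight $n^{O(d\log^2n)}$ with degree $O(d\log^2n)$.

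> **Theorem 3.1** Let $1\le d\le n$ and let $D\subseteq\{0,1\}^n$ be a domain with $\mathrm{VC}(D)\le d$. Every $f:D\to\{-1,+1\}$ is represented by a polynomial $P$ with integer coefficients, containing $x_K$ only for sets $K$ shattered by $D$, such that
> $$\deg P\le d\qquad\text{and}\qquad\|P\|\le\big(16\,d\,n\,L(n/d)\big)^d .$$
> For fixed $d$ this bound is $n^{d+o(1)}$. Moreover, the indicator functions of the points of $D$ have such representations whose weights, added over all points, obey the same bound.

Taking $D=D_{\mathcal H}$ and forgetting the weight gives both Theorems 3.1 and 3.2 of [9].

Step 1 of the proof is the classical elimination of monomials [13, 10], with the weights recorded. The weighted use of the edge bound in Step 2 comes from Haussler [5], and counting versions of that step appear in [7, 17]. Isolating a point only partially by a short condition is an idea of Wigderson and Yehudayoff [16]. The new ingredient is the combination of a discounted cost with a power $q<1$. Without it, Step 2 gives the exponent $2d$.

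**Proof:** Call a polynomial *admissible* if its coefficients are integers and all its terms are indexed by shattered sets. It suffices to prove the last assertion, since $f$ is a sum of point indicators with signs $\pm1$.

*Step 1: short conditions.* We show by induction on $|K|$ that $x_K$ agrees on $D$ with an admissible polynomial of weight at most $(3d)^{|K|}$. This is clear if $K$ is shattered, in particular if $K=\emptyset$.

Otherwise $K$ contains a non-shattered set $T$ with $|T|\le d+1$. Take an assignment of $T$ that no point of $D$ satisfies, and let $Z\subseteq T$ be the set of variables to which it gives the value $0$. Then $x_{K\setminus Z}\prod_{k\in Z}(1-x_k)$ vanishes on $D$, so that

$$x_K=\sum_{\emptyset\ne J\subseteq Z}(-1)^{|J|+1}x_{K\setminus J}\quad\text{on }D.$$

By induction, the right-hand side has an admissible representation of weight at most

$$(3d)^{|K|}\Big(\big(1+\tfrac1{3d}\big)^{d+1}-1\Big)\le(3d)^{|K|}\,(e^{2/3}-1)<(3d)^{|K|}.$$

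For $X\subseteq D$, let $\omega(X)$ be the least weight of an admissible polynomial representing the indicator $\mathbf 1_X$. It is finite, because $\mathbf 1_X$ is an integer combination of monomials. The indicator of $D[\gamma]$ is a product of $|\gamma|$ factors $x_k$ or $1-x_k$. Expanding it gives $\omega(D[\gamma])\le(1+3d)^{|\gamma|}$. Thus, with $B=(4d)^{2d}$,

$$\omega(D[\gamma])\le B\qquad\text{whenever }|\gamma|\le2d. \tag{3}$$

Let us call *cost* any map $\sigma$ from the subsets of $D$ to $[0,\infty)$ such that $\sigma(\emptyset)=0$ and

$$\sigma(X\cup Y)\ge\sigma(X)-\sigma(Y)\qquad\text{for all disjoint }X,Y\subseteq D. \tag{4}$$

The map $\omega$ is a cost, since $\mathbf 1_X=\mathbf 1_{X\cup Y}-\mathbf 1_Y$. The remaining steps show that any cost $\omega$ satisfying (3), for any value of $B$, satisfies

$$\sum_{\boldsymbol x\in D}\omega(\{\boldsymbol x\})\le B\,\Big(\frac nd\,L(n/d)\Big)^d. \tag{5}$$

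For $B=(4d)^{2d}$ this is the bound of the theorem.

*Step 2: deleting variables.* For $0<\lambda\le1$, say that a cost $\sigma$ is *$\lambda$-stable* if

$$\sigma(X)\ge(1-\lambda)\,\sigma(X[\gamma])\qquad\text{whenever }X\subseteq D\text{ and }|\gamma|=1. \tag{6}$$

Every cost is $1$-stable. Let $\sigma$ be $\lambda$-stable, let $0<q\le1$, and put

$$\kappa=\frac{1+\lambda^{1-q}}2\le1,\qquad\Phi(A)=\sum_{C\in\mathcal C_A}\sigma(C)^q .$$

We claim that every $A\subseteq[n]$ with $|A|\ge2d$ has a subset $A_0$ of size $2d$ such that

$$\Phi(A)\le\binom{|A|}{2d}^{\kappa}\,\Phi(A_0). \tag{7}$$

Suppose that $m=|A|>2d$, and let $k\in A$. A cell of $A\setminus\{k\}$ is either a cell of $A$, or the union of two neighbors $C,C'\in\mathcal C_A$ that differ in $x_k$. In the second case, name them so that $u=\sigma(C)\ge v=\sigma(C')$. The set $C$ is obtained from $C\cup C'$ by fixing $x_k$, so (4) and (6) give

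$$\sigma(C\cup C')\ge\max\{u-v,\,(1-\lambda)u\}.$$

If $u>0$, the right-hand side equals $(1-t)u$, where

$$t=\min\{\lambda,\,v/u\}\le\lambda^{1-q}(v/u)^q.$$

As $(1-t)^q\ge1-t$, we obtain $\sigma(C\cup C')^q\ge u^q-\lambda^{1-q}v^q$. This also holds when $u=0$. Hence merging $C$ and $C'$ lowers $\Phi$ by at most $(1+\lambda^{1-q})v^q=2\kappa v^q$.

Each pair of neighbors is merged for exactly one $k$. Therefore

$$\sum_{k\in A}\big(\Phi(A)-\Phi(A\setminus\{k\})\big)\le2\kappa\sum_{\{C,C'\}\text{ neighbors}}\min\{\sigma(C)^q,\sigma(C')^q\}. \tag{8}$$

For $y\ge0$, let $V_y$ be the set of cells $C\in\mathcal C_A$ with $\sigma(C)^q>y$, and let $e_y$ be the number of pairs of neighbors in $V_y$. The conditions defining these cells form a subset of the projection of $D$ on $A$, so they have VC-dimension at most $d$. By the edge bound, the last sum in (8) equals

$$\int_0^\infty e_y\,dy\le d\int_0^\infty|V_y|\,dy=d\,\Phi(A).$$

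Consequently some $k\in A$ satisfies

$$\Phi(A\setminus\{k\})\ge\Big(1-\frac{2\kappa d}m\Big)\Phi(A)\ge\Big(1-\frac{2d}m\Big)^{\kappa}\Phi(A),$$

where the second inequality uses $\kappa\le1$. We delete this variable and repeat until $2d$ variables remain. Since $\prod_{m=2d+1}^{|A|}(1-2d/m)=\binom{|A|}{2d}^{-1}$, this proves (7).

As a first application, take $\sigma=\omega$ and $\lambda=q=1$, and let $A$ be the set of variables of a condition $\gamma$ with $|\gamma|\ge2d$. The set $A_0$ has at most $4^d$ cells, each of cost at most $B$. So $\omega(D[\gamma])\le\binom{|\gamma|}{2d}4^dB$. Together with (3) and $\binom{\ell}{2d}\le(e\ell/2d)^{2d}$, this gives

$$\omega(D[\gamma])\le B\,(e\ell/d)^{2d}\qquad\text{whenever }\ell\ge\max\{|\gamma|,2d\}. \tag{9}$$

*Step 3: a stable cost above $\omega$.* Let $0<\lambda\le1/4$ and define

$$\omega_\lambda(X)=\max_\gamma\,(1-\lambda)^{|\gamma|}\,\omega(X[\gamma]),$$

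where $\gamma$ ranges over all conditions. Clearly $\omega_\lambda(\emptyset)=0$, and the empty condition shows that $\omega_\lambda\ge\omega$.

To check (4), let $X,Y$ be disjoint and let $\gamma$ attain the maximum for $X$. Then

$$\omega_\lambda(X\cup Y)\ge(1-\lambda)^{|\gamma|}\big(\omega(X[\gamma])-\omega(Y[\gamma])\big)\ge\omega_\lambda(X)-\omega_\lambda(Y).$$

To check (6), let $X'$ be obtained from $X$ by fixing one variable, and let $\gamma$ attain the maximum for $X'$. If $X'[\gamma]$ is empty, then $\omega_\lambda(X')=0$. Otherwise $X'[\gamma]=X[\gamma']$ for a condition $\gamma'$ with $|\gamma'|\le|\gamma|+1$. In both cases $\omega_\lambda(X)\ge(1-\lambda)\,\omega_\lambda(X')$. So $\omega_\lambda$ is a $\lambda$-stable cost.

Now let $C$ be a cell of a set of $2d$ variables. For any $\gamma$, the set $C[\gamma]$ is empty or of the form $D[\gamma']$ with $|\gamma'|\le|\gamma|+2d$. We apply (9) with $\ell=|\gamma|+2d$. Since $e^{-\lambda\ell}\ell^{2d}$ is largest at $\ell=2d/\lambda$,

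$$\omega_\lambda(C)\le B\,\max_{\ell\ge2d}\;e^{-\lambda(\ell-2d)}\Big(\frac{e\ell}d\Big)^{2d}\le B\Big(\frac{2e^{\lambda}}\lambda\Big)^{2d}\le B\Big(\frac3\lambda\Big)^{2d}. \tag{10}$$

*Step 4: choice of the parameters.* Given $s\ge2$, take $q=1-1/s\ge1/2$ and $\lambda=s^{-s}\le1/4$. Then $\lambda^{1-q}=1/s$, and

$$\theta:=\frac{2\kappa}q=\frac{s+1}{s-1}=1+\frac2{s-1}\le3 .$$

We apply (7) a second time, now to $\sigma=\omega_\lambda$ and $A=[n]$, whose cells are the points of $D$. The at most $4^d$ cells of $A_0$ are bounded by (10). Since $q\le1$,

$$\sum_{\boldsymbol x\in D}\omega(\{\boldsymbol x\})\le\Big(\sum_{\boldsymbol x\in D}\omega_\lambda(\{\boldsymbol x\})^q\Big)^{1/q}\le\binom n{2d}^{\theta/2}\,4^{d/q}\,B\,(3s^s)^{2d}$$

provided that $n\ge2d$. Here $\binom n{2d}^{\theta/2}\le(e/2)^{3d}(n/d)^{\theta d}$ and $4^{d/q}\le16^d$. As $(e/2)^3\cdot16\cdot9<400$, the sum is at most

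$$B\,\big(400\,s^{2s}\,(n/d)^{\theta}\big)^d.$$

Minimizing over $s$ gives (5).

If $d\le n<2d$, then $D$ has at most $4^d$ points, each of cost at most $B$ by (3), and (5) holds as well. $\triangle$

When $d$ grows with $n$, the factor $B=(4d)^{2d}$ matters. Doubling the degree removes it.

> **Theorem 3.2** Under the hypotheses of Theorem 3.1, every $f:D\to\{-1,+1\}$ is represented by a polynomial with integer coefficients, of degree at most $2d$ and of weight at most $\big(\frac nd\,L(n/d)\big)^d$. This bound is $(n/d)^{(1+o(1))d}$ as $n/d\to\infty$, uniformly in $d$.

**Proof:** Let $\omega(X)$ now be the least weight of an integer polynomial of degree at most $2d$ representing $\mathbf 1_X$. It is finite by Step 1, and it is a cost. Expanding the indicator of $D[\gamma]$ shows that its cost is at most $2^z$ when $|\gamma|\le 2d$, where $z$ is the number of zeros assigned by $\gamma$. Hence the costs of the cells of a set of at most $2d$ variables have sum at most $9^d$. This settles the case $n<2d$.

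For $n\ge2d$, the same sum replaces $4^dB$ in the derivation of (9). Thus (9) holds with $B=(9/4)^d$; for $|\gamma|<2d$ it holds because $4^d\le(2e)^{2d}$. The middle bound of (10) then gives

$$\omega_\lambda(C)\le(3e^{\lambda}/\lambda)^{2d}.$$

Step 4 therefore bounds the sum of the costs of the points by $\big(c_s\,s^{2s}(n/d)^\theta\big)^d$, where

$$c_s=9\,e^{2\lambda}\,4^{1/q}\,(e/2)^{\theta}.$$

For $s\ge3$ we have $\lambda\le1/27$, $1/q\le3/2$ and $\theta\le2$, so $c_s\le18\,e^{2+2/27}<400$.

For $2\le s<3$ we have $\theta>2$. We then use (7) directly, with $\sigma=\omega$, $\lambda=q=1$ and $A=[n]$. It bounds the sum by

$$\binom n{2d}9^d\le\big(17\,(n/d)^2\big)^d.$$

So for every $s\ge2$ the sum is at most $\big(400\,s^{2s}(n/d)^\theta\big)^d$. We minimize over $s$ and add the point indicators with the signs given by $f$. $\triangle$

The usual checkerboard example shows that the exponents in both theorems are optimal.

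> **Theorem 3.3** For $1\le d\le n$, there are an arrangement $\mathcal H$ of $n$ half-spaces in $\mathbb R^d$ and a function $f:D_{\mathcal H}\to\{-1,+1\}$ such that every real polynomial $P$, of any degree, with $fP\ge1$ on $D_{\mathcal H}$ has $\|P\|\ge(n/d)^d$.

**Proof:** Write $n=n_1+\dots+n_d$ with all $n_j\ge\lfloor n/d\rfloor$, and take the half-spaces $\{z_j\ge i\}$ for $1\le i\le n_j$. The points of $D_{\mathcal H}$ are indexed by the integer vectors $\boldsymbol c$ with $0\le c_j\le n_j$. Put $f=(-1)^{c_1+\dots+c_d}$.

Every monomial is the indicator of a product of intervals in this grid, so $\big|\sum_{D_{\mathcal H}}f\,x_K\big|\le1$. It follows that

$$\|P\|\ge\sum_{D_{\mathcal H}}fP\ge\prod_j(n_j+1)\ge(n/d)^d.\qquad\triangle$$

This lower bound applies to every integer polynomial that has strictly the sign of $f$. We do not know whether, for fixed $d$, the factor $n^{o(1)}$ of Theorem 3.1 can be replaced by a constant.

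## 4 Simple usage of the results

A variant of [2, Example 2.6] shows that a degree bound alone says little about the weight. Split $n=3m$ variables into blocks $B_1,\dots,B_m$ of size three. Let $D$ consist of $\boldsymbol 0$ and of the indicator vectors $\boldsymbol v_{j,k}$ of the sets $B_1\cup\dots\cup B_{j-1}\cup\{k\}$, for $k\in B_j$. These $n+1$ points are affinely independent. So every function on $D$ has a representation of degree one, and all its terms are indexed by shattered sets.

Take $f(\boldsymbol 0)=1$ and $f(\boldsymbol v_{j,k})=(-1)^j$. Let $P$ have degree one and satisfy $fP\ge1$ on $D$, and let $S_j$ be its value at the indicator vector of $B_1\cup\dots\cup B_j$. Then $S_0\ge1$ and

$$\sum_{k\in B_j}P(\boldsymbol v_{j,k})=S_j+2S_{j-1}.$$

By induction $(-1)^jS_j\ge2^j$, so $\|P\|\ge2^{n/3}$.

On the other hand $\mathrm{VC}(D)\le2$. Two variables of different blocks are never shattered, and no block ever contains exactly two ones. Theorem 3.1 therefore gives every labeling a quadratic representation of weight at most $n^{2+o(1)}$.

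Next, consider a hidden layer of $n$ ordinary perceptrons on $\mathbb R^N$, with $N\ge n$. The bound of [9] is then the trivial degree $n$. Suppose that the data lie in the image of a polynomial map $\mathbb R^p\to\mathbb R^N$ of degree $k\ge1$. By Warren's theorem [15], any $m\ge p$ polynomials of degree at most $k$ in $p$ variables have at most $(4ekm/p)^p$ strict sign patterns. Lowering the thresholds slightly makes all activation patterns strict. A shattered set of $m\ge p$ hidden units thus satisfies $2^m\le(4ekm/p)^p$, which forces $m\le2p\log_2(4ek)$.

For fixed $p$ and $k$, put $d=\lfloor2p\log_2(4ek)\rfloor$. An output unit of degree $d$ and integer weight $n^{d+o(1)}$ then fits every labeling of the activation vectors, whatever the value of $N$.

Finally, the weight bound limits the training time. If the examples have Euclidean norm at most $R$, and a vector of norm at most $W$ separates them with margin $1$, the perceptron rule started at zero makes at most $R^2W^2$ corrections (Novikoff [12]; see also [8]). With the monomials of degree at most $d$ as features, $R^2\le\sum_{i\le d}\binom ni$, and Theorem 3.1 gives $W\le n^{d+o(1)}$. For fixed $d$, the rule therefore learns any labeling of any domain of VC-dimension $d$ after at most $n^{3d+o(1)}$ corrections.
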